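# How Far Can Bayesian Constraint Inference See?

Claude

*Autonomous unpublished manuscript*

## Abstract

A demonstrator's choice at one state depends on constraints that lie many steps ahead. We ask how much of that unvisited region Bayesian Inverse Constraint Reinforcement Learning (BICRL) recovers from $m$ observations of a single binary decision. We answer this for deterministic environments, arbitrary priors and almost every discount factor $\gamma$. A posterior sample agrees with the truth up to a depth $k$ that nearly minimizes the prior surprise of the first $k$ steps minus $k\log(1/\gamma)$. On a road of $n$ cells with prior entropy $h$ per cell, this has three consequences: *(1)* if $h<\log(1/\gamma)$, cells are learned in order of distance; *(2)* if $h>\log(1/\gamma)$, the posterior entropy of even the adjacent cell stalls at exactly $h-\log(1/\gamma)$; and *(3)* the stall lasts until $m=e^{(2h+o(1))n}$, when the whole road is recovered without error. With a uniform prior and $\gamma$ near $0.95$, the adjacent cell keeps about $0.926$ bits of uncertainty until roughly $4^n$ demonstrations have been seen.

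## 1 Introduction

BICRL (Papadimitriou, Anwar & Brown, 2022) describes the unknown part of an environment by one binary label per state and one shared penalty. Its likelihood treats each state-action pair separately, so the data need not form complete trajectories, and its active learning procedure queries a single state repeatedly. In the experiments of that paper, uncertainty stays high away from the demonstrations. One might expect more data to push the uncertain region steadily back.

There is reason to hope so. Choices between two actions measure only one real number, the gap between their $Q$-values. One number cannot determine many real-valued rewards, but it can determine many binary labels. The difficulty is that distant constraints can add up to imitate a nearby one.

In this work, we determine how far the posterior sees. Each step along the demonstrator's planned routes adds prior surprise and costs $\log(1/\gamma)$ in precision. The first error of a posterior sample occurs where the running difference of these quantities is lowest (Theorem 3.1). The constraints may be dependent, and the demonstrator may replan around them. On a road, we obtain the sharp exponent of the sample size and the exact uncertainty of the nearest cell below it (Theorem 4.1). Near the discount factor used with BICRL, both of its priors lead to a long stall followed by sudden recovery.

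## 2 Related Work

**Constraint Inference:** Chou et al. (2018) study which states can be certified as unsafe. Schlaginhaufen & Kamgarpour (2023) characterize reward identifiability in constrained problems, and Yue et al. (2024) bound the cost of exploring to learn a feasible set of constraints. We study exact recovery at places where the demonstrator is never observed.

**Bernoulli Convolutions:** The law of an infinite discounted sum of independent bits is a Bernoulli convolution. Such laws arise as return distributions (Bellemare et al., 2023) and in digital channels (Broomhead & Sidorov, 2004). Their regularity and dimension are the subject of Solomyak (1995), Hochman (2014) and OpenAI (2026). For a noiseless infinite sum, the value $h-\log(1/\gamma)$ follows from dimension results and Feng & Hu (2009).

The infinite sum approximates an $n$-term sum only to precision $\gamma^n$, whereas our threshold lies at the exponentially finer precision $e^{-hn}$. The closest result at that precision is the pair-correlation bound of Benjamini & Solomyak (2009). It yields Theorem 4.1(b) for the uniform prior and $\gamma\in(1/2,0.668)$. Its proof needs transversality, meaning that the relevant power series have no double zeros, and this fails at the discount factors usual in reinforcement learning. The injectivity theorem of Bárány et al. (2024) also assumes transversality. Our results cover almost every $\gamma\in(0,1)$.

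**Projections and Kakeya Estimates:** Our minimum over depths resembles the dimension profiles of Falconer & Howroyd (1997). Käenmäki et al. (2017) connected restricted projections with Kakeya estimates for curves; see also Gan et al. (2022). Our main external tool is an estimate of Zahl (2023). It controls competing hypotheses up to a subexponential factor, so exact recovery needs a further argument (Proposition A.7).

**All-or-Nothing Transitions:** Sudden recovery is known for problems with many independent random measurements (Reeves et al., 2019; Niles-Weed & Zadik, 2021). Here a single quantity is measured, and its weights are the powers of one number.

## 3 The Depth of Constraint Inference

### 3.1 Preliminaries

Consider a finite MDP with state space $S$, deterministic transitions and discount factor $\gamma$. A constraint set $C\subseteq S$ is drawn from a prior $\Pi$ that does not depend on $\gamma$. Entering $C$ pays the penalty $r_p$ in place of the nominal reward. All rewards lie in a fixed finite set $\mathcal R$ containing $0$ and $r_p$. The penalty is known until Section 4.2.

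The demonstrator is observed at a state $s_0$ with two actions. Let
$$\Delta=Q^*(s_0,a_1)-Q^*(s_0,a_0).$$
The data $\mathcal D_m$ are $m$ independent Boltzmann choices, each equal to $a_1$ with probability $1/(1+e^{-\beta\Delta})$. Logarithms are natural, $H$ is entropy and $I$ is mutual information.

### 3.2 Problem Statement

Follow each action by a stationary deterministic optimal policy. Let $X_j$ be the reward at time $j$ after $a_1$ minus the reward at time $j$ after $a_0$. We call $X$ the *profile* of $C$. It is well defined for all but finitely many $\gamma$ (Lemma A.4), and
$$\Delta=\sum_{j\ge0}X_j\gamma^j .$$
The likelihood therefore depends on $C$ only through its profile. Put
$$\chi=\log(1/\gamma),\qquad L=\lfloor\tfrac12\log m\rfloor,\qquad T=\lceil L/\chi\rceil .$$
At depth $T$ the discount has shrunk rewards to the level of the sampling noise.

Let $C'$ be a posterior sample, with profile $X'$. Its *depth of agreement* $\tau$ is the first index at which $X'$ differs from $X$, capped at $T$. Our problem is to locate $\tau$.

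### 3.3 Theoretical Properties

Write $\mu[w]$ for the prior probability that the profile begins with the word $w$, and $X_{<k}=(X_0,\dots,X_{k-1})$. Define
$$\phi_k=-\log\mu[X_{<k}]-k\chi,\qquad \psi_j=\min_{j\le k\le T}\phi_k .$$

**Theorem 3.1.** *Fix $\mathcal R$, $\beta>0$, $\epsilon>0$ and a compact interval $\Gamma\subset(0,1)$. There is $c>0$ such that the following holds for all sufficiently large $L$. Take any environment and prior for which either $|S|\le\exp(L^{1/3})$ or the profile does not depend on $\gamma$. Then there is a set $E\subset\Gamma$ of measure at most $e^{-cL}$ such that, for all $\gamma\in\Gamma\setminus E$ and all $m$ with $\lfloor\frac12\log m\rfloor=L$:*

*(i) With probability at least $1-e^{-cL}$,*
$$\phi_\tau\le\min_{0\le k\le T}\phi_k+\epsilon L .$$

*(ii) For every $j\le T$, up to errors of at most $\epsilon L$,*
$$I(C;\mathcal D_m)=L+\mathbb E\psi_0,\qquad H(X_{<j}\mid\mathcal D_m)=\mathbb E[\psi_j-\psi_0].$$

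The proof is in Appendix A. The constants do not depend on the environment or the prior, and the size condition admits grids whose side is any fixed power of $T$. For any sequence of environments indexed by $L$, the Borel–Cantelli lemma shows that almost every $\gamma$ eventually avoids $E$.

More data increase $T$, but the minimizer moves only when $\phi$ reaches a new low. Inference therefore advances through predictable stretches and stops at the entrance to an unpredictable one. It crosses that stretch in a single jump, once discounting has offset the accumulated surprise.

## 4 Road Environments

### 4.1 Gradual and Sudden Recovery

Suppose $a_1$ enters a one-way road with cells $0,\dots,n-1$, and $a_0$ enters an equally long road known to be free. Both lead to the goal, and free cells pay $r_0>r_p$. The labels $C_j$ on the first road are independent Bernoulli$(p)$ variables with entropy $h$. Then $X_j=(r_p-r_0)C_j$ for $j<n$, and $X_j=0$ afterwards.

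**Theorem 4.1.** *Fix $p\in(0,1)$. For almost every $\gamma\in(0,1)$ and every small $\epsilon>0$, the following hold as $m\to\infty$, uniformly in $n$.*

*(a) Suppose $h<\chi$. With probability tending to one, a posterior sample is correct at every cell $j\le(1-\epsilon)\frac{\log m}{2\chi}$. The information in $\mathcal D_m$ about the cells beyond $(1+\epsilon)\frac{\log m}{2\chi}$ tends to zero.*

*(b) Suppose $h>\chi$ and $m\ge e^{2(h+\epsilon)n}$. Then $\Pr(C'=C)\to1$.*

*(c) Suppose $h>\chi$ and $m\le e^{2(h-\epsilon)n}$. Then $H(C_0\mid\mathcal D_m)\to h-\chi$.*

The MAP estimate is correct at least as often as a posterior sample, so (b) also applies to it. The first two rows of Table 1 are the priors used by Papadimitriou et al.

Table 1: Values for typical $\gamma$ near $0.95$, where $\chi\approx0.074$ bits.

| $p$ | $h$ (bits) | Stalled entropy of cell $0$ (bits) | Demonstrations for the whole road |
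|---|---|---|---|
| 0.5 | 1 | 0.926 | $4^n$ |
| 0.05 | 0.286 | 0.212 | $1.487^n$ |
| 0.005 | 0.045 | no stall | $1.108^n$ |

Some discount factors must be excluded. At $\gamma=(\sqrt5-1)/2$ the patterns $100$ and $011$ give the same gap, so (b) fails for every $m$.

### 4.2 Unknown Penalty and Stochastic Transitions

BICRL also infers $r_p$. One known constraint is enough to keep the same thresholds.

**Corollary 4.2.** *Let $r_p$ be independent of $C$, with a prior supported on a compact subset of $(-\infty,r_0)$. Suppose we also observe $m$ choices at a second fork, whose routes differ only by a known constraint in the first cell. Then Theorem 4.1 holds for the marginal posterior of $C$ given all the data.*

Roads with slip reduce to the deterministic case. Suppose that each move after the first fails with probability $\zeta$, in which case the agent re-enters its current cell. The Bellman recursion gives
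$$\Delta=\frac{r_p-r_0}{1-\gamma\zeta}\sum_{j<n}C_j\lambda^j,\qquad\lambda=\frac{\gamma(1-\zeta)}{1-\gamma\zeta}.$$
The prefactor can be absorbed into $\beta$, which does not affect the exceptional set. So for *every* $\gamma$, including $0.95$, Theorem 4.1 holds for almost every $\zeta$, with $\chi=\log(1/\lambda)$.

## 5 Conclusion

A single decision can reveal constraints far beyond the observed state, to a depth set by the balance between prior surprise and discounting. When surprise dominates, repeating a query leaves even the adjacent cell undecided for exponentially many samples. Persistent posterior variance is then a reason to query elsewhere, even though the constraints are identifiable from the current state.

## 6 Limitations and Future Directions

Our results concern the exact posterior under a correct model, and do not bound the time needed to compute it. The formula treats one binary decision. Several observed gaps and general stochastic dynamics remain open. We also do not prove the sharp threshold for the deterministic road at the particular value $\gamma=0.95$.

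## A Theoretical Analysis and Proofs

Throughout, $L$ is large and $\epsilon<1$. Implied constants may depend on fixed parameters, but not on $L$, the environment or the prior. An event is *rare* if its probability is at most $e^{-cL}$ for such a constant $c>0$. A union of polynomially many (in $L$) rare events is rare.

### A.1 Preliminaries

We use the following case of Zahl's theorem.

**Lemma A.1.** *Fix an integer $K\ge1$ and $\kappa>0$. Let $0<\delta\le1$, and let $F$ be a set of real polynomials of degree at most $K$ with coefficients $O(1)$. Suppose each ball of radius $r\ge\delta$ in $C^K[0,1]$ contains at most $r/\delta$ members of $F$. Then*
$$\int_0^1\!\!\int_{\mathbb R}\big(\#\{P\in F:|P(u)-z|\le\delta\}\big)^{1+1/K}\,dz\,du\lesssim\delta^{1-\kappa}\,\#F .$$

*Proof.* For small $\delta$, see Zahl (2023), Theorem 1.11 and Example 1.10. For $\delta$ bounded below, $\#F=O(1)$ and the bound is immediate. ∎

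Let $\mathcal X=\mathcal R-\mathcal R$ be the alphabet of profiles. Let $\mathcal Q$ be the set of power series with coefficients in $\mathcal X-\mathcal X$ and nonzero constant term. The next lemma is a standard form of higher-order transversality (compare Hochman, 2014).

**Lemma A.2.** *There is an integer $d\ge1$ such that $\max_{i\le d}|q^{(i)}(t)|\gtrsim1$ for all $q\in\mathcal Q$ and $t\in\Gamma$. Each $q$ has $O(1)$ zeros in $\Gamma$, and any subinterval on which $|q|\le\rho$ has length $O(\rho^{1/d})$.*

*Proof.* If the first claim failed, there would be $q_n,t_n$ with $\max_{i\le n}|q_n^{(i)}(t_n)|<1/n$. Along a subsequence, $t_n$ and every coefficient converge. The limiting series lies in $\mathcal Q$ and vanishes to infinite order, which is impossible.

The first $d+1$ derivatives are uniformly bounded. Hence $\Gamma$ splits into $O(1)$ intervals, on each of which some $q^{(i)}$ with $i\le d$ has no zero. Rolle's theorem bounds the number of zeros. On an interval of small length $z$, the Taylor polynomial of degree $d$ has maximum modulus $\gtrsim z^d$, and the remainder is $O(z^{d+1})$. This gives the last claim. ∎

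**Lemma A.3.** *Let $q\in\mathcal Q$ and let $\rho$ be small. Suppose that on an interval $J'\subset\Gamma$ we have $|q|\le2\rho$ and $q$ varies by at least $\rho$. If $U$ is a union of $N$ intervals of length $\omega\ge\rho^2$, then*
$$|\{t\in J':q(t)\in U\}|\lesssim(N\omega/\rho)^{1/(6d)}|J'| .$$

*Proof.* Put $z=N\omega/\rho$ and assume $z\le1$. By Lemma A.2, the Taylor polynomial of degree $3d$ approximates $q$ on $J'$ within $\rho^2$. Rescale $J'$ to $[0,1]$ and divide values by $\rho$. We obtain a polynomial $P$ with $\sup|P'|\ge1/2$, and must bound the preimage of a set of measure at most $3z$.

By the Remez inequality, $\{|P'|\le\sqrt z\}$ has measure $O(z^{1/(6d)})$. The rest of the preimage has measure $O(\sqrt z)$, because $P$ is at most $3d$-to-one. ∎

The profile can change with $\gamma$. We control this with the halving argument of Gusfield (1980).

**Lemma A.4.** *For each $C$, the profile is well defined outside a finite set of discount factors. Moreover, $\Gamma$ splits into $\exp(O(\log^2|S|))$ intervals on which the profile is constant wherever it is defined.*

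*Proof.* Put $n=|S|\ge2$. Consider functions of $\gamma$ that are piecewise power series with coefficients in $\mathcal R$. Two distinct such series agree at $O(1)$ points of $\Gamma$, by Lemma A.2. So the maximum of $N$ functions with at most $b$ pieces each has $O(N^3b)$ pieces.

Let $W_i(u,v)$ be the best discounted reward of an $i$-step walk from $u$ to $v$, omitting pairs with no such walk. Then $W_1$ does not depend on $\gamma$, and
$$W_i(u,v)=\max_w\big[W_{\lfloor i/2\rfloor}(u,w)+\gamma^{\lfloor i/2\rfloor}W_{\lceil i/2\rceil}(w,v)\big].$$
Thus $W_i$ has $n^{O(\log n)}$ pieces for $i\le n$. A stationary deterministic policy follows a path and then repeats a cycle, so
$$V^*(s)=\max_{v,\ 0\le i\le n,\ 1\le l\le n}\Big[W_i(s,v)+\frac{\gamma^iW_l(v,v)}{1-\gamma^l}\Big].$$
This also has $n^{O(\log n)}$ pieces. Exclude the finitely many $\gamma$ at which two distinct path-and-cycle series of these lengths agree. At every other $\gamma$, each stationary deterministic optimal policy collects exactly the coefficients of the current piece. Apply this at the two successors of $s_0$. ∎

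**Lemma A.5.** *Let $U,V$ be conditionally independent given $C$. Suppose $V$ has conditional law $\mathsf P_\Delta$, where $\mathrm{KL}(\mathsf P_z\|\mathsf P_{z'})\le a(z-z')^2$. Suppose an estimator $\hat\Delta(U)$ has mean squared error at most $v$. Then $I(C;V\mid U)\le av$, and $H(\xi\mid U)\le H(\xi\mid V)+av$ for every function $\xi$ of $C$.*

*Proof.* We have
$$H(\xi\mid U)-H(\xi\mid V)\le I(\xi;V\mid U)\le I(C;V\mid U)\le\mathbb E\,\mathrm{KL}(\mathsf P_\Delta\|\mathsf P_{\hat\Delta})\le av.\qquad∎$$

For $V=\mathcal D_m$ we may take $a=\beta^2m/8$. Also, $\Delta$ is bounded, so we can clip the empirical frequency and invert the logistic function. By Hoeffding's inequality the resulting estimator satisfies
$$\Pr\big(|\hat\Delta(\mathcal D_m)-\Delta|>z\big)\le2e^{-cmz^2}.\tag{1}$$

### A.2 Two Estimates for a Fixed Law

Fix a large integer $K$. Let $J=[g,g+\ell]\subset\Gamma$ with $\frac12e^{-L/K}\le\ell\le e^{-L/K}$. In this subsection $\chi=\log(1/g)$ and $T=\lceil L/\chi\rceil$, and $\mu$ is any law on words of a length $T'\le T$ over $\mathcal X$. For a word $w$, put
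$$f_w(t)=\sum_{i<|w|}w_it^i,\qquad\phi(w)=-\log\mu[w]-|w|\chi,\qquad\phi_i(x)=\phi(x_{<i}).$$
For $t\in J$ and $i\le T$ we have $g^i\le t^i\le2g^i$. If $y$ extends $w$, then on $J$
$$|f_y-f_w|\lesssim g^{|w|},\qquad|f_y'-f_w'|\lesssim Lg^{|w|}.\tag{2}$$
Probabilities refer to $x\sim\mu$ and an independent uniform $t\in J$. The first estimate bounds the mass of the competitors of $x$.

**Proposition A.6.** *Let $0<\eta<1$ and $K\ge16d/\eta$. Outside a rare event, for all $j\le k\le T'$,*
$$\mu\{y:y_{<j}=x_{<j},\ |f_{y_{<k}}(t)-f_{x_{<k}}(t)|\le Lg^k\}\le e^{\eta L}g^k\exp\Big(-\min_{j\le i\le k}\phi_i(x)\Big).\tag{3}$$

*Proof.* Fix $j$ and $k$. Condition on $x_{<j}$ and delete that prefix. The new potential is $\phi_{j+i}-\phi_j$, and $t^j\ge g^j$. It therefore suffices to treat $j=0$ and words of length $k$. Put $\rho=Lg^k$ and $\delta=6\rho$. If $\delta>1$, the right side of (3) exceeds one, so assume $\delta\le1$.

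*Step 1: passing to polynomials.* Let $P_x(u)$ be the Taylor polynomial of degree $K$ of $f_x(g+\ell u)$ at $u=0$. Its error on $[0,1]$ is $O(\ell^{K+1})\le\rho$. If $x$ and $y$ first differ at $i$, then $t^{-i}(f_x-f_y)\in\mathcal Q$. Lemma A.2 and the Leibniz rule give $\|P_x-P_y\|_{C^K}\gtrsim\ell^dL^{-d}g^i$. Hence
$$\|P_x-P_y\|_{C^K}\ge e^{-\eta L/8}g^i.\tag{4}$$

*Step 2: a weighted Kakeya bound.* Put
$$M(x)=\max_{i\le k}\mu[x_{<i}]g^{-i}=e^{-\min_i\phi_i(x)}\in[1,g^{-k}].$$
For $M\ge1$, let $\mu_M$ be the restriction of $\mu$ to $\{M(x)\le M\}$. Then $\mu_M[w]\le Mg^{|w|}$ for every word $w$.

Lay out the words in lexicographic order as adjacent half-open intervals of lengths $\mu_M(x)$. Put $\omega=4M\delta e^{\eta L/8}$, and let $F_\theta$ contain the words whose intervals meet $\theta+\omega\mathbb Z$. Every interval has length at most $\omega$, so $\mu_M=\int_0^\omega\mathbf 1_{F_\theta}\,d\theta$.

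Suppose several words of $F_\theta$ have polynomials in one ball of radius $r\ge\delta$. By (4), their longest common prefix $w$ satisfies $g^{|w|}\le2re^{\eta L/8}$. Their number is therefore at most
$$\lceil Mg^{|w|}/\omega\rceil\le\lceil r/(2\delta)\rceil\le r/\delta .$$
So Lemma A.1 applies to each $F_\theta$. For $G(u,z)=\mu_M\{y:|P_y(u)-z|\le\delta\}$, Hölder's inequality in $\theta$ gives
$$\iint G^{1+1/K}\lesssim\omega^{1/K}\delta^{1-\kappa}.$$

Let $N_M(x,t)=\mu_M\{y:|f_y(t)-f_x(t)|\le\rho\}$, where $t=g+\ell u$. Then $G(u,z)\ge N_M(x,t)$ whenever $|z-P_x(u)|\le\delta/2$. Expanding one factor of $G$ as a sum over $x$ yields
$$\sum_x\mu_M(x)\int_0^1N_M(x,g+\ell u)^{1/K}\,du\lesssim\omega^{1/K}\delta^{-\kappa}.$$
Take $\kappa=\eta/(16K)$ and note that $\delta\ge e^{-L}$. By Markov's inequality, the following event is rare:
$$M(x)\le M\quad\text{and}\quad N_M(x,t)>e^{\eta L/4}M\rho.\tag{5}$$

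*Step 3: the heavier words.* It suffices to treat words with $M/e<M(x)\le M$, for $O(L)$ values of $M$. Put $M'=e^{\eta L/2}M$.

Each $y$ with $M(y)>M'$ has a shortest prefix $w$ with $g^{|w|}<\mu[w]/M'$. These prefixes describe disjoint events, so $\sum_wg^{|w|}\le1/M'$. By (2), the $\rho$-neighborhood of the corresponding values $f_y(t)$ is covered by at most $4g^{-k}/M'$ intervals of length $\rho$.

In each such interval, the words with $M(x)\le M$ that avoid (5) have total mass at most $e^{\eta L/4}M\rho$. Over all the intervals, their mass is at most $4Le^{-\eta L/4}$. Thus, outside a rare event, the left side of (3) equals $N_{M'}(x,t)$. Excluding (5) for $M'$ bounds it by $e^{\eta L/4}M'\rho\le e^{\eta L}g^kM(x)$. ∎

The second estimate rules out a first error at any index from which the potential later falls substantially. Its counting of intervals is in the spirit of Sprindžuk (1969).

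**Proposition A.7.** *For each $\epsilon>0$ and each sufficiently large fixed $K$, there is a rare event with the following property. Suppose $(x,t)$ and $(y,t)$ both lie outside it, $|f_x(t)-f_y(t)|\le Lg^{T'}$, and $x,y$ first differ at $j$. Then*
$$\phi_j(y)\le\min_{j\le l\le T'}\phi_l(y)+\epsilon L .$$

*Proof.* Conditioning on the common prefix again reduces the claim to $j=0$. Put
$$N=\lceil3d/\epsilon\rceil,\qquad\sigma=\epsilon/(4N),\qquad\eta=\sigma/(12d),$$
and take $K\ge16d/\eta$.

*Step 1: finding a short descent.* Suppose $\min_l\phi_l(y)<-\epsilon L$. For $0\le i\le N$, let $k_i$ be the first index at which the potential of $y$ is at most $-(\epsilon/2+2i\sigma)L$. The potential falls by at most $\chi$ per step, so $k_0\ge\epsilon L/(2\chi)\ge\epsilon T/3$. Two consecutive indices $k<l$ in this list satisfy $l-k\le T/N\le k/d$. For them,
$$\phi_k(y)=\min_{i\le k}\phi_i(y),\qquad\phi_l(y)\le\phi_k(y)-\sigma L,\tag{6}$$
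$$g^k\le e^{-\epsilon L/2},\qquad g^{k/d}\le g^{l-k}\le e^{-\sigma L}.\tag{7}$$
There are $O(L^2)$ pairs satisfying (7). Fix one and put $\rho=Lg^k/4$.

*Step 2: isolated prefixes.* We use three terms for a word $w$ of length $k$.

- It is a *record* if $\phi(w)\le\phi(w_{<i})$ for all $i\le k$.
- A record is *isolated at $t$* if the words $w'$ of length $k$ with $|f_{w'}(t)-f_w(t)|\le4\rho$ have total mass at most $e^{\eta L}\mu[w]$.
- A record is *stable at $t$* if it is isolated on at least half of every subinterval of $J$ containing $t$.

By Proposition A.6, it is rare for $y_{<k}$ to be a record that is not isolated at $t$. By the Hardy–Littlewood maximal inequality, applied to each record, it is also rare for $y_{<k}$ to be a record that is not stable at $t$. Exclude this event.

For each $t$, an interval of length $4\rho$ contains $f_w(t)$ for at most $e^{\eta L}$ isolated records. To see this, apply the definition to the one of least mass.

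For a record $w$, let $\mathcal E_w$ be the set of its extensions $z$ of length $l$ with $\phi(z)\le\phi(w)-\sigma L$. Each has mass at least $e^{\sigma L}g^{l-k}\mu[w]$. Hence
$$\#\mathcal E_w\le e^{-\sigma L}g^{k-l}.\tag{8}$$

*Step 3: counting collisions.* Fix any $x$. Call $t$ a *hit* if there are a record $w$, stable at $t$ and with $w_0\ne x_0$, and a word $z\in\mathcal E_w$ such that $|f_x(t)-f_z(t)|\le2Lg^l$.

For such a hit, put $q=f_x-f_w\in\mathcal Q$. By (2) and (7), $|q(t)|\le\rho$. Let $J'$ be the component of $\{s\in J:|q(s)|\le2\rho\}$ containing $t$. Lemma A.2 gives $|J'|\lesssim\rho^{1/d}=o(\ell)$, using (7) and $K>2d/\epsilon$. So $|q|=2\rho$ at an endpoint of $J'$, and $q$ varies by at least $\rho$ on $J'$.

By (2) and (7), each $f_z-f_w$ varies on $J'$ by $O(Lg^k\rho^{1/d})=O(L^2g^l)$. Thus, at every hit in $J'$ due to $w$, the value of $q$ lies in a fixed union of $\#\mathcal E_w$ intervals of length $\Theta(L^2g^l)$. Since $l\le2k$, we may take this length to be at least $\rho^2$. By Lemma A.3 and (8), these hits have measure
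$$\lesssim(Le^{-\sigma L})^{1/(6d)}|J'|\le Le^{-2\eta L}|J'| .$$

Now sum over the distinct pairs $(w,J')$ arising from hits. By stability, $w$ is isolated on at least half of $J'$. Step 2 then gives
$$\sum_{(w,J')}|J'|\le2\int_J\#\{w\text{ isolated at }s:|f_w(s)-f_x(s)|\le2\rho\}\,ds\le2e^{\eta L}\ell .$$
For every $x$, the hits therefore occupy a fraction $O(Le^{-\eta L})$ of $J$. Exclude this rare event too.

If $x$ and $y$ violated the proposition, then (2) and (6) would make $t$ a hit for $x$, with $w=y_{<k}$ and $z=y_{<l}$. This has been excluded. ∎

### A.3 Proof of Theorem 3.1

Put $\eta=\epsilon/10$. Choose $K$ so that Propositions A.6 and A.7 both apply with error parameter $\eta$ and $T'=T$.

*Step 1: freezing the optimal routes.* Divide $\Gamma$ into equal intervals $J$ of the length required in Section A.2. Discard the $O(L)$ intervals on which $T$ is not constant, and the finitely many $\gamma$ where some profile is undefined. In each remaining interval fix a reference discount factor. Let $\bar X$ be the first $T$ terms of the profile there, and let $\bar\mu$ be their law.

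Take $\gamma$ uniform on $\Gamma$ and $C\sim\Pi$. If $|S|\le\exp(L^{1/3})$, Lemma A.4 gives
$$\Pr(X_{<T}\ne\bar X)\lesssim\ell\exp(O(L^{2/3})),$$
so this event is rare. If the profile does not depend on $\gamma$, the event is empty.

Apply both propositions to $\bar\mu$ on each $J$. By Markov's inequality, all these events remain rare conditionally on $\gamma$, outside a set $E$ of exponentially small measure. Fix $\gamma\notin E$.

The true law $\mu$ of $X_{<T}$ is now exponentially close to $\bar\mu$ in total variation. So it is also rare that $\mu[X_{<k}]/\bar\mu[X_{<k}]\notin[\frac12,2]$ for some $k\le T$. Call $C$ *regular* if it avoids all these events. For regular $C$, the true and frozen potentials differ by $O(1)$.

Put $\delta=\gamma^T\asymp m^{-1/2}$. Call two constraint sets *close* if their gaps differ by at most $L\delta/4$. Their truncated sums then differ by at most $Lg^T$. For regular $C$, let $B_j$ consist of the regular sets close to $C$ whose profiles begin with $X_{<j}$. The propositions give
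$$\Pi(B_j)\le e^{2\eta L}\delta e^{-\psi_j},\tag{9}$$
$$\phi_\tau\le\psi_\tau+2\eta L\quad\text{whenever }C'\in B_0.\tag{10}$$

*Step 2: entropies.* Let $Y=\lfloor\Delta/\delta\rfloor$. Given $X_{<k}$ with $k\le T$, it has $O(\gamma^k/\delta)$ possible values.

Define a law $\nu_j$ as follows. Choose $k$ uniformly from $\{j,\dots,T\}$, draw a word of length $k$ from $\mu$, and choose a compatible value of $Y$ uniformly. Output that value and the first $j$ letters. Then
$$\nu_j(X_{<j},Y)\gtrsim L^{-1}\delta e^{-\psi_j}.\tag{11}$$
Gibbs' inequality gives
$$H(X_{<j},Y)\le L+\mathbb E\psi_j+O(\log L).$$

For the reverse bound, append the indicator of regularity, which adds at most $\log2$ to the entropy, and use (9). Since $X_{<T}$ takes $e^{O(L)}$ values, $\mathbb E\psi_j^2=O(L^2)$. Irregular sets therefore contribute $o(1)$ to $\mathbb E[L+\psi_j]$. Hence
$$H(X_{<j},Y)\ge L+\mathbb E\psi_j-2\eta L-O(1).$$

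By (1), the integer $Y-\lfloor\hat\Delta/\delta\rfloor$ has bounded second moment, so $H(Y\mid\mathcal D_m)=O(1)$. Together with Lemma A.5 for $U=Y$ and $V=\mathcal D_m$, this gives
$$H(\xi\mid\mathcal D_m)=H(\xi\mid Y)+O(1)$$
for every function $\xi$ of $C$. Taking $\xi=C$ and $\xi=X_{<j}$ proves (ii).

*Step 3: the depth.* The pairs $(C,\mathcal D_m)$ and $(C',\mathcal D_m)$ have the same law. By (1), outside a rare event both sets are regular and they are close. The posterior mass of a collection $B$ is proportional to
$$\Lambda(B)=\sum_{C''\in B}\Pi(C'')\frac{\Pr(\mathcal D_m\mid C'')}{\Pr(\mathcal D_m\mid C)},\qquad\text{where}\quad\mathbb E[\Lambda(B)\mid C]=\Pi(B).$$

Let $B_*$ consist of the sets with the same value of $Y$ as $C$. We have $\Pr(\Pi(B_*)<z\nu_0(Y))\le z$ for every $z>0$. So (11) gives $\Pi(B_*)\ge e^{-\eta L}\delta e^{-\psi_0}$ outside a rare event. By Jensen's inequality,
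$$\mathbb E\Big[\frac{\Pi(B_*)}{\Lambda(B_*)}\,\Big|\,C\Big]\le\max_{C''\in B_*}\mathbb E\Big[\frac{\Pr(\mathcal D_m\mid C)}{\Pr(\mathcal D_m\mid C'')}\,\Big|\,C\Big]\le(1+O(\delta^2))^m=O(1).$$
Thus $\Lambda(B_*)\ge e^{-2\eta L}\delta e^{-\psi_0}$ outside a rare event.

Let $j$ be the first index with $\psi_j>\psi_0+6\eta L$, if there is one. It is a function of $C$. By (9) and Markov's inequality, outside a rare event,
$$\Lambda(B_j)\le e^{3\eta L}\delta e^{-\psi_j}\le e^{-\eta L}\Lambda(B_*).$$
So the event $\tau\ge j$ is rare. Whether or not $j$ exists, we conclude that $\psi_\tau\le\psi_0+6\eta L$ outside a rare event. With (10), this proves (i). ∎

The set $E$ does not depend on $\beta$, and the bounds are uniform over compact ranges of $\beta>0$. If the profile does not depend on $\gamma$, then $E$ depends only on the law of its first $O(L)$ terms.

### A.4 Extension to Road Environments

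*Proof of Theorem 4.1.* Absorb $r_0-r_p$ into $\beta$. For each $L$, roads of all lengths give only $O(L)$ distinct exceptional sets. Apply the Borel–Cantelli lemma for countably many $\epsilon$ and $\Gamma$. For almost every $\gamma$, Theorem 3.1 then holds with errors $o(L)$, uniformly in $n$. Doob's inequality gives
$$\mathbb E\max_{k\le T}|\phi_k-\bar\phi_k|=O(\sqrt L),\qquad\bar\phi_k=h\min(k,n)-k\chi .$$

(a) The sequence $\bar\phi$ falls by at least $\chi-h$ per step, so $\tau/T\to1$ in probability. For the remote cells, independence and Lemma A.5 give
$$I(C_{\ge k};\mathcal D_m)\le I(C;\mathcal D_m\mid C_{<k})=O(m\gamma^{2k}).$$

(b) Here $T\ge n$ and $\bar\phi_k\ge0$ for $k\le n$, while $\bar\phi_T\le-\frac{\epsilon}{h+\epsilon}L+1$. If $C'\ne C$, then $\tau<n$. By Theorem 3.1(i), this has probability tending to zero.

(c) Put $\Sigma_n=\sum_{j<n}C_j\gamma^j$. With $Z$ an independent standard Gaussian, define
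$$\mathcal H(n,s)=H(C_0\mid\Sigma_n+sZ).$$
Increasing $n$ or $s$ adds independent noise, so $\mathcal H$ is nondecreasing in both. Lemma A.5, used in both directions, gives
$$-O(ms^2)\le H(\xi\mid\mathcal D_m)-H(\xi\mid\Sigma_n+sZ)\le O\big(1/(ms^2)\big).\tag{12}$$

Let $L$ be any large integer, let $n\ge L/(h-\epsilon/2)$, and put $k=\lfloor\theta L\rfloor$ for a small fixed $\theta>0$. The sequence $\bar\phi$ is concave, with $\bar\phi_0=0$, $\bar\phi_k=k(h-\chi)$ and $\bar\phi_T\gtrsim L$. Thus, for small enough $\theta$,
$$\mathbb E[\psi_k-\psi_0]=k(h-\chi)+o(L).$$
Apply Theorem 3.1(ii) with $\lceil e^{2L}\rceil$ demonstrations, then (12) with $s=e^{-L}$ and $\xi=C_{<k}$. The chain rule yields
$$\frac1k\sum_{j<k}\mathcal H(n-j,e^{-L}\gamma^{-j})=h-\chi+o(1),\tag{13}$$
uniformly over these $n$.

For the upper bound, put $\mathcal H(\infty,s)=\lim_n\mathcal H(n,s)$. Letting $n\to\infty$ in (13) shows that $\lim_{s\downarrow0}\mathcal H(\infty,s)\le h-\chi$. By (12),
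$$H(C_0\mid\mathcal D_m)\le\mathcal H(\infty,m^{-1/4})+o(1)\le h-\chi+o(1).$$

For the lower bound, let $m\le e^{2(h-\epsilon)n}$ and $s=m^{-1/2}/\log m$. Apply (13) with the integer
$$L=\Big\lfloor\Big(1+\frac{\epsilon}{2h}\Big)\frac{\log m}{2}\Big\rfloor\le(h-\epsilon/2)n .$$
For small $\theta$ we have $e^{-L}\gamma^{-k}\le s$, so every term in (13) is at most $\mathcal H(n,s)$. By (12),
$$H(C_0\mid\mathcal D_m)\ge\mathcal H(n,s)-o(1)\ge h-\chi-o(1).\qquad∎$$

*Proof of Corollary 4.2.* Let $\mathcal D^\circ$ be the data from the second fork. Revealing $r_p$ can only add information about $C$, and makes $\mathcal D^\circ$ irrelevant. This gives the second claim of (a) and the lower bound in (c).

For the remaining claims, keep only $m'=\lfloor m/\log m\rfloor$ choices from the first fork. The data $\mathcal D^\circ$ estimate $r_p$ with mean squared error $O(1/m)$, and $C$ is independent of $(r_p,\mathcal D^\circ)$. The chain rule and the argument of Lemma A.5 give
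$$I(C;r_p\mid\mathcal D_{m'},\mathcal D^\circ)\le I(r_p;\mathcal D_{m'}\mid C,\mathcal D^\circ)=O(m'/m)\to0 .$$
By Pinsker's inequality, revealing $r_p$ changes the posterior of $C$ by $o(1)$ in expected total variation. Theorem 4.1 applies with $m'$ and $\epsilon/2$, uniformly over the range of $r_p$.

Restoring the discarded choices cannot raise the entropy. Finally, if some estimator of a set of labels is correct with probability $1-z$, then a sample from the full posterior is correct on those labels with probability at least $1-2z$. This gives the recovery claims. ∎
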